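\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\dd}{{\overrightarrow\partial}}
\newcommand{\dA}{{\overrightarrow A}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\T}{^{\rm T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Maximal Extensions of the Directed Subdifferential
and Exact Calculus without O-Minimality}
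\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the directed subdifferential of Baier, Farkhi and Roshchina can be extended within the locally Lipschitz functions if its rules for linear combinations, maxima and affine substitutions are to remain equalities. For the locally Lipschitz functions definable in a structure on the real field, such a calculus exists if and only if the structure does not define the range of a positive sequence that increases to infinity with bounded ratios of consecutive terms. There is exactly one such calculus if and only if the open core of the structure is o-minimal. Using the axiom of choice, we construct extensions of the directed subdifferential whose domains cannot be enlarged. We also exhibit a strongly semismooth function of two variables that lies in the domain of no such calculus.
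\end{abstract}

\noindent{\bf Key Words:} directed subdifferential, exact calculus, lexicographic derivatives, o-minimal structures, semismooth functions

\noindent{\bf MSC:} 49J52, 03C64, 26B05, 90C26

\section{Introduction}

The directed subdifferential \cite{BF10} takes its values in the space of directed sets \cite{BF01}, and its main attraction is that its calculus rules are equalities. Its domain has been enlarged twice: from differences of convex functions to quasidifferentiable functions in \cite{BFR12}, and then to directed subdifferentiable functions by Baier, Farkhi and Roshchina \cite{BFR14}. The last class contains every locally Lipschitz function definable in an o-minimal structure, and the exact rules were established for it in \cite{BFR16}. Khan \cite{Khan} showed that its locally Lipschitz members are the lexicographically smooth functions of Nesterov, which obey a full chain rule \cite{Nesterov,KB}. We know of no larger class of Lipschitz functions for which this calculus has been developed, and of no result that limits further enlargements.

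To find such limits we prescribe only the rules, and leave the construction free. An \emph{exact calculus} assigns directed sets to the members of a class of locally Lipschitz functions. It has to be correct on affine functions and exact for linear combinations, maxima and affine substitutions.

Our main result, Theorem~\ref{thm:main}, concerns the locally Lipschitz functions definable in an arbitrary structure on the real field. Call a set $\{d_0<d_1<\cdots\}\subset[1,\infty)$ with $d_k\to\infty$ a \emph{ladder}. If no ladder is definable, the directed subdifferential is the only exact calculus. If a ladder with bounded ratios $d_{k+1}/d_k$ is definable, there is no exact calculus. In the remaining case there are at least continuum many. All three cases occur: the powers $2^k$ generate a structure without an exact calculus, whereas the numbers $2^{k!}$ generate one with many. Thus the definition in \cite{BFR14} covers precisely the structures whose open sets generate an o-minimal structure, while its calculus reaches strictly further.

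The existence proof replaces the limit $t\downarrow0$ by a limit along a suitable filter. For a maximal filter, the resulting class of functions is maximal among those that carry an exact calculus. Moreover, every exact calculus that obeys the recursion of \cite{BFR14} is a restriction of one of these (Theorem~\ref{thm:max}). No exact calculus covers the semismooth functions (Example~\ref{ex:semi}), although any two of the three rules can be kept on all locally Lipschitz functions (Proposition~\ref{prop:two}).

We use two results from model theory, due to Miller and Speissegger \cite{MS} and to Hieronymi \cite{Hier}. Generalized limits are a familiar substitute for derivatives of Lipschitz maps \cite{BL}, and our maximal filters are a form of the minimal left ideals of topological dynamics \cite{HS}. Structures generated by rapidly growing sequences were studied by Friedman and Miller \cite{FM}.

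Section~\ref{sec:prelim} recalls directed sets and states the rules. Section~\ref{sec:obstr} derives an obstruction from them and gives the semismooth example. The maximal extensions are constructed in Section~\ref{sec:ext}, and Section~\ref{sec:def} treats definable functions.

\section{Directed Sets and Calculus Rules}\label{sec:prelim}

We write $S_{n-1}$ for the unit sphere of $\R^n$, $e_1,\dots,e_n$ for the standard basis, $t_+=\max\{t,0\}$, and $\preceq$ for the lexicographic order of row vectors.

A \emph{directed set} in $\R$ is a pair of numbers $(a(l))_{l=\pm1}$. For $n\ge2$, a directed set in $\R^n$ is a family $\dA=(\dA_{n-1}(l),a(l))_{l\in S_{n-1}}$, where $a$ is continuous and the $\dA_{n-1}(l)$ are uniformly bounded directed sets in $\R^{n-1}$. Linear operations act componentwise. A fixed linear isometry $\Pi_l\T:\R^{n-1}\to l^\perp$ places $\dA_{n-1}(l)$ in $l^\perp$. Unfolding the definition, we identify $\dA$ with a list of bounded functions
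\[
a_k(l_1,\dots,l_k),\qquad k=1,\dots,n,
\]
of orthonormal tuples, each continuous in its last argument.

Let $M\in\R^{n\times p}$. Apply the Gram--Schmidt process to its columns, skipping those that depend on their predecessors, and let $(l_1,\dots,l_r)$ be the result. We put
\begin{equation}\label{eq:matrix}
\dA(M):=\Big(\sum_{k=1}^r a_k(l_1,\dots,l_k)\,l_k\Big)\T M .
\end{equation}
For an orthogonal matrix this is the row $(a_1,\dots,a_n)$, so these values determine $\dA$. If $\dA$ is the embedded image of a convex compact set $C$, then $\dA(M)$ is the lexicographic maximum of $\{c\T M: c\in C\}$.

The directed subdifferential is defined in \cite[Definition~5.4]{BFR14} by
\begin{equation}\label{eq:rec}
\dd f(x)=\begin{cases}(f'(x;l))_{l=\pm1},&n=1,\\
(\dd f_l(0),f'(x;l))_{l\in S_{n-1}},&n\ge2,\end{cases}
\qquad f_l(y)=f'(x;l+\Pi_l\T y).
\end{equation}
A locally Lipschitz function is \emph{directed subdifferentiable} if, at every $x$, all directional derivatives required by this recursion exist. The continuity and boundedness conditions of \cite{BFR14} then hold automatically.

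\begin{definition}\label{def:calc}
An \emph{admissible class} $\cF=(\cF_n)_{n\ge1}$ consists of sets $\cF_n$ of locally Lipschitz functions $\R^n\to\R$. It contains the affine functions and is closed under linear combinations, maxima of two functions and affine substitutions. An \emph{exact calculus} on $\cF$ assigns a directed set $Df(x)$ in $\R^n$ to each $f\in\cF_n$ and $x\in\R^n$ so that, with $Df(x;M):=Df(x)(M)$,
\begin{itemize}
\item[\rm(R0)] $Df(x;M)=\nabla f(x)\T M$ if $f$ is affine;
\item[\rm(R1)] $D(\alpha f+\beta g)(x)=\alpha Df(x)+\beta Dg(x)$ for $\alpha,\beta\in\R$;
\item[\rm(R2)] if $h=\max\{f,g\}$ and $Q$ is orthogonal, then $(h(x),Dh(x;Q))$ is the lexicographically larger of $(f(x),Df(x;Q))$ and $(g(x),Dg(x;Q))$;
\item[\rm(R3)] if $g(y)=f(Ay+b)$, then $Dg(y;M)=Df(Ay+b;AM)$.
\end{itemize}
The calculus is \emph{recursive} if, for $n\ge2$, the functions $f_l(y):=Df(x;l+\Pi_l\T y)$ belong to $\cF_{n-1}$ and $Df(x)=(Df_l(0),Df(x;l))_{l\in S_{n-1}}$.
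\end{definition}

These are rules of the directed subdifferential, written in the matrix notation of \cite{KB}. For convex functions, (R2) and (R3) are the usual formulas for the subdifferential of a maximum and of a composition with an affine map. We assume neither measurability nor continuity of $f\mapsto Df(x)$.

\section{An Obstruction to Exact Calculus}\label{sec:obstr}

\subsection{Null Functions}

Let $D$ be an exact calculus on $\cF$. For $f\in\cF_n$ put $L(f):=Df(0;I)$, where $I$ is the identity matrix. We use the convention $x_0:=1$ throughout, and set
\[
\Delta_\delta:=\{x\in\R^n: 0\le x_k\le\delta x_{k-1}\text{ for }k=1,\dots,n\}\qquad(0<\delta\le1).
\]

\begin{lemma}\label{lem:comp}
If $f,g\in\cF_n$, $f(0)=g(0)$ and $f\le g$ on some $\Delta_\delta$, then $L(f)\preceq L(g)$.
\end{lemma}
\begin{proof}
Let $w(x)=\sum_{k=1}^n\big((-x_k)_++(x_k-\delta x_{k-1})_+\big)$. Then $w(0)=0$, and $L(w)=0$ by (R0)--(R2). Given $x$, let $y_0=1$ and let $y_k$ be the point of $[0,\delta y_{k-1}]$ nearest to $x_k$. Then $y\in\Delta_\delta$, and $|x_k-y_k|$ exceeds $|x_{k-1}-y_{k-1}|$ by at most the $k$th term of $w(x)$. Hence $\dist(x,\Delta_\delta)\le\sqrt n\,w(x)$.

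The function $u=\min\{f-g,1\}$ is locally Lipschitz, bounded above, and nonpositive on the compact set $\Delta_\delta$. So $u\le Cw$ on $\R^n$ for some $C$. Applying (R2) to $\max\{u,Cw\}=Cw$ gives $L(u)\preceq0$. Finally $L(u)=L(f)-L(g)$, by (R1) and (R2).
\end{proof}

Call $f\in\cF_n$ \emph{null} if $f(0)=0$ and $L(f)=0$. For a finite nonempty set $\Lambda\subset(0,1]$ and $x=(x',x_n)$ define
\[
f^\lambda(x):=\frac{f(x',\lambda x_n)-f(x',0)}{\lambda},\qquad
\osc_\Lambda f:=\max_{\lambda\in\Lambda}f^\lambda-\min_{\lambda\in\Lambda}f^\lambda .
\]

\begin{lemma}\label{lem:null}
\begin{itemize}
\item[\rm(i)] Linear combinations and absolute values of null functions are null. A null function of $x_1,\dots,x_j$ is also null as a function of $x_1,\dots,x_n$, where $n>j$.
\item[\rm(ii)] $\osc_\Lambda f$ is null for every $f\in\cF_n$.
\item[\rm(iii)] If $f\in\cF_n$ and for each $\varepsilon>0$ we have $|f|\le\varepsilon x_n$ on some $\Delta_\delta$, then $f$ is null.
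\item[\rm(iv)] No null function satisfies $f\ge cx_n$ on $\Delta_\delta$ with $c>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from (R1)--(R3), and (iii) and (iv) follow from Lemma~\ref{lem:comp}. For (ii), let $L(f)=(a_1,\dots,a_n)$. By (R3) and \eqref{eq:matrix}, the value of $L$ on $x\mapsto f(x',\lambda x_n)$ is $(a_1,\dots,a_{n-1},\lambda a_n)$ for every $\lambda\ge0$. Thus $f^\lambda(0)=0$ and $L(f^\lambda)=(0,\dots,0,a_n)$ for all $\lambda\in\Lambda$. By (R2), the maximum and the minimum of the $f^\lambda$ have this same value.
\end{proof}

\subsection{A Semismooth Example}

A \emph{profile} is a Lipschitz function $\psi:[0,1]\to\R$ with $\psi(0)=0$. If $\ell$ is its Lipschitz constant, the quotient $q(t)=\psi(t)/t$ satisfies
\begin{equation}\label{eq:log}
|q(t)|\le\ell,\qquad |q(t)-q(s)|\le2\ell\,|\log(t/s)| .
\end{equation}
Consequently, given $c>0$ and $0<\lambda_0<1$, every sufficiently fine finite net $\Lambda\subset[\lambda_0,1]$ has the property that, for all $t\in(0,1]$,
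\begin{equation}\label{eq:net}
\max_{[\lambda_0t,t]}q-\min_{[\lambda_0t,t]}q\ge2c\quad\Longrightarrow\quad\osc_\Lambda\psi(t)\ge ct .
\end{equation}
Extend $\psi$ by $0$ to the left and by $\psi(1)$ to the right. Put $\widehat\psi(a,b):=a\psi(b/a)$ for $a>0$, and $\widehat\psi(a,b):=0$ for $a\le0$. This function is Lipschitz and positively homogeneous on $\R^2$, and
\begin{equation}\label{eq:hat}
\osc_\Lambda\widehat\psi(a,b)=a\,(\osc_\Lambda\psi)(b/a)\qquad(0\le b\le a,\ a>0).
\end{equation}

Recall that a locally Lipschitz, directionally differentiable function $F$ is \emph{strongly semismooth} \cite{QS} if, at each $x$, we have $F(x+u)-F(x)-\langle v,u\rangle=O(\|u\|^2)$ as $u\to0$, uniformly over the Clarke subgradients $v$ of $F$ at $x+u$.

\begin{prop}\label{prop:semi}
Let $1=t_0>t_1>\cdots$ tend to $0$, and let $\sigma(t)=\inf_k|t-t_k|$ on $[0,1]$. Suppose that $\osc_\Lambda\sigma(t)\ge ct$ for some $\Lambda$, some $c>0$ and all small $t>0$. Then
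\[
F(x_1,x_2):=\big(\widehat\sigma(x_1,x_2)-x_1^2\big)_+
\]
is strongly semismooth and belongs to no admissible class that carries an exact calculus.
\end{prop}
\begin{proof}
The function $F$ vanishes near each point $(x_1,0)$ with $x_1>0$. Near all other nonzero points, $\widehat\sigma$ is piecewise linear. So, away from the origin, $F$ is locally a continuous selection of finitely many polynomials, and is therefore strongly semismooth there. Each of these polynomials is $0$ or a linear form minus $x_1^2$. Hence $|F(u)-\langle v,u\rangle|\le u_1^2$ for each Clarke subgradient $v$ at $u\ne0$. Since also $|F-\widehat\sigma|\le x_1^2$, the function is directionally differentiable and strongly semismooth at $0$.

Suppose that $F$ lies in a class with an exact calculus. Choose $\beta\in(0,1)$ with $\sigma(\beta)>0$. The function $R(t)=\sigma(\beta)t-F(t,\beta t)$ belongs to the class and equals $t^2$ for small $t\ge0$, so it is null by Lemma~\ref{lem:null}(iii). We have $F(x_1,0)=0$ and $\widehat\sigma-x_1^2\le F\le\widehat\sigma$. With \eqref{eq:hat} this gives, for small $\delta$,
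\[
\osc_\Lambda F(x)+\frac{R(x_1)}{\min\Lambda}\ \ge\ \osc_\Lambda\widehat\sigma(x)\ \ge\ cx_2\qquad(x\in\Delta_\delta).
\]
The left side is null, contrary to Lemma~\ref{lem:null}(iv).
\end{proof}

\begin{exam}\label{ex:semi}
Take $t_k=2^{-k}$ and denote the resulting profile by $\sigma_0$. On each interval $I_i=[2^{-i-1},2^{-i}]$ the quotient $\sigma_0(s)/s$ has range $[0,1/3]$, and $I_i\subset[t/4,t]$ when $t\in I_{i-1}$. By \eqref{eq:log} there is a finite set $\Lambda_0\subset[1/4,1]$ such that, for all $i\ge1$ and $t\in I_{i-1}$,
\begin{equation}\label{eq:saw}
\frac{\sigma_0(\lambda t)}{\lambda}-\frac{\sigma_0(\mu t)}{\mu}\ge\frac t4
\quad\text{for some }\lambda,\mu\in\Lambda_0\text{ with }\lambda t,\mu t\in I_i .
\end{equation}
Thus no exact calculus applies to the strongly semismooth function
\[
F(x)=\begin{cases}\big(\inf_{k\ge0}|x_2-2^{-k}x_1|-x_1^2\big)_+,&0\le x_2\le x_1,\\0,&\text{otherwise.}\end{cases}
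\]
It is modelled on the directed subdifferentiable function in \cite[Example~5.1]{BFR14}, which has slopes $1/k$ in place of $2^{-k}$.
\end{exam}

\section{Extensions of the Directed Subdifferential}\label{sec:ext}

The obstruction above comes from oscillation at every scale. We now differentiate along scales at which there is none.

\subsection{Derivatives along Scale Filters}

For $S\subset(0,\infty)$ and $N>1$, let $S^{(N)}:=\{t>0:[t/N,Nt]\subset S\}$.

\begin{definition}
A \emph{scale filter} is a proper filter $\cG$ on $(0,\infty)$ that contains all intervals $(0,\varepsilon)$ and contains $S^{(N)}$ whenever $S\in\cG$ and $N>1$. A set $S$ is \emph{thick} if all the sets $S^{(N)}\cap(0,\varepsilon)$ are nonempty.
\end{definition}

The smallest scale filter describes the limit $t\downarrow0$. Every scale filter is invariant under dilations, and its members are thick. Conversely, if $S$ is thick, the sets $S^{(N)}\cap(0,\varepsilon)$ generate a scale filter. By Zorn's lemma, $S$ then belongs to a \emph{maximal} scale filter, that is, one contained in no other.

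Fix a scale filter $\cG$. For a locally Lipschitz function $f$ put
\[
d_xf(u):=\lim_{t\to\cG}\frac{f(x+tu)-f(x)}t,
\]
and say that $d_xf$ exists if the limit exists for all $u$. In that case $d_xf$ is Lipschitz, and it is positively homogeneous by dilation invariance. The convergence is uniform on bounded sets of $u$, since the quotients are equi-Lipschitz there for small $t$. Given $x$ and vectors $m_1,m_2,\dots$, we write
\begin{equation}\label{eq:iter}
h_0:=f,\qquad m_0:=x,\qquad h_k:=d_{m_{k-1}}h_{k-1}\quad(k\ge1).
\end{equation}
The next lemma adapts the equivalence proved in \cite{Khan} for ordinary limits.

\begin{lemma}\label{lem:unfold}
Let $f:\R^n\to\R$ be locally Lipschitz and $x\in\R^n$. The functions \eqref{eq:iter} exist for all choices of $m_1,m_2,\dots$ if and only if the recursion \eqref{eq:rec} can be carried out at $x$ with limits along $\cG$. The recursion then yields a directed set $D^\cG f(x)$, and
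\begin{equation}\label{eq:LD}
D^\cG f(x;M)=(h_1(m_1),\dots,h_p(m_p))\quad\text{for }M=(m_1,\dots,m_p).
\end{equation}
\end{lemma}
\begin{proof}
Let $h$ be Lipschitz and positively homogeneous. Denote by $V(h)$ the linear space of all $v$ such that $h(u+\tau v)=h(u)+\tau h(v)$ for all $u$ and all $\tau\in\R$. Since $h((1+t\tau)m+tu)=(1+t\tau)h(m+tu)+O(t^2)$, for $v\in V(h)$ we get
\[
\frac{h(m+t(u+\tau m+v))-h(m)}t=\frac{h(m+tu)-h(m)}t+\tau h(m)+h(v)+O(t).
\]
Let $W$ be a subspace of $V(h)$. It follows that $d_mh$ exists as soon as its defining limit exists for all $u\perp W+\R m$. In that case, for $\lambda>0$ and $v\in W$,
\begin{equation}\label{eq:ident}
\begin{gathered}
W+\R m\subset V(d_mh),\qquad d_mh=h\ \text{ on }W\cup\{m\},\\
d_{\lambda m+v}h=d_mh,\qquad d_vh=h .
\end{gathered}
\end{equation}

For orthonormal vectors $m_k=l_k$, the recursion computes the restriction of $h_k$ to $\{l_1,\dots,l_{k-1}\}^\perp$ and records $a_k=h_k(l_k)$. This number is continuous in $l_k$ and bounded by a local Lipschitz constant of $f$. This proves the ``only if'' part and shows that the result is a directed set.

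Conversely, suppose that the recursion can be carried out. Induction with $W=\spn\{l_1,\dots,l_{k-1}\}$ shows that $h_1,\dots,h_{n+1}$ exist along orthonormal tuples. It also shows that $l_j\in V(h_{k+1})$ and $h_{k+1}(l_j)=a_j$ for $j\le k$. Now let $m_1,\dots,m_p$ be arbitrary, with Gram--Schmidt tuple $(l_1,\dots,l_r)$. By the second line of \eqref{eq:ident} and induction on $p$, the function $h_{p+1}$ exists and equals the function $h_{r+1}$ of that tuple. By the first line, $h_j(m_j)=h_{p+1}(m_j)$ for $j\le p$. Comparison with \eqref{eq:matrix} gives \eqref{eq:LD}.
\end{proof}

Let $\cE^\cG$ be the class of locally Lipschitz functions that satisfy the conditions of the lemma at every point. It contains all locally Lipschitz directed subdifferentiable functions, and $D^\cG=\dd$ on them.

\begin{prop}\label{prop:chain}
The class $\cE^\cG$ is admissible, and $D^\cG$ is a recursive exact calculus on it. If $g$ and the components of $F$ belong to $\cE^\cG$, then so does $g\circ F$, and
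\begin{equation}\label{eq:chain}
D^\cG(g\circ F)(x;M)=D^\cG g\big(F(x);D^\cG F(x;M)\big),
\end{equation}
where $D^\cG F(x;M)$ has one row for each component of $F$.
\end{prop}
\begin{proof}
Since $g$ is locally Lipschitz, $d_x(g\circ F)=d_{F(x)}g\circ d_xF$. Iterating this identity, as in \cite{Nesterov}, proves closure under composition and \eqref{eq:chain}. Rule (R0) is clear, and (R1) and (R3) are cases of \eqref{eq:chain}. The derivative of $\max:\R^2\to\R$ at $(a,b)$ is the first coordinate if $a>b$, the second if $a<b$, and $\max$ itself if $a=b$. This gives (R2). Finally $d_xf\in\cE^\cG$ whenever $f\in\cE^\cG$, so the calculus is recursive.
\end{proof}

\begin{remark}\label{rem:blow}
Write $f_{y,s}(u)=(f(y+su)-f(y))/s$ for $s>0$. The set of locally uniform limits of $f_{y,s}$ along sequences $(y,s)\to(x,0)$ is closed. It is stable under $h\mapsto h_{m,t}$, because $(f_{y,s})_{m,t}=f_{y+sm,st}$. Hence it contains every $h_k$, $k\ge1$, that exists. In particular, for $f\in\cE^\cG_n$ and an orthonormal basis, the linear function $h_{n+1}$ lies below Clarke's directional derivative. So $\sum_ka_kl_k$ is a Clarke subgradient of $f$ at $x$.
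\end{remark}

\subsection{Uniqueness and Maximality}

Call a profile $r\ge0$ \emph{negligible} if $r(t)/t\to0$ along $\cG$. We first expand a function on $\Delta_1$ with negligible errors. Then we show that these errors are dominated by null functions.

\begin{lemma}\label{lem:taylor}
Let $f:\R^n\to\R$ be locally Lipschitz with $f(0)=0$. Put $e_0:=0$ and suppose that $h_1,\dots,h_{n-1}$ in \eqref{eq:iter} exist for $m_j=e_j$, $j\ge0$. Let $b_j=h_j(e_j)$, $\psi(t)=h_{n-1}(e_{n-1}+te_n)-b_{n-1}$ and
\[
r_j(t)=\max_{u\in[0,1]^n}|h_{j-1}(e_{j-1}+tu)-b_{j-1}-th_j(u)|\qquad(1\le j<n).
\]
Then the $r_j$ are negligible profiles, and on $\Delta_1$
\begin{equation}\label{eq:taylor1}
\Big|f(x)-\sum_{j=1}^{n-1}b_jx_j-\widehat\psi(x_{n-1},x_n)\Big|\le\sum_{j=1}^{n-1}\widehat r_j(x_{j-1},x_j).
\end{equation}
If also $b_n=\lim_{t\to\cG}\psi(t)/t$ exists, then $r_n(t)=|\psi(t)-b_nt|$ is negligible, and on $\Delta_1$
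\begin{equation}\label{eq:taylor2}
\Big|f(x)-\sum_{j=1}^nb_jx_j\Big|\le\sum_{j=1}^n\widehat r_j(x_{j-1},x_j).
\end{equation}
\end{lemma}
\begin{proof}
For $j<n$, the function $r_j$ is a maximum of equi-Lipschitz functions, and it is negligible by uniform convergence. By continuity we may assume that all coordinates of $x\in\Delta_1$ are positive. Put $x^{(j)}=\sum_{i\ge j}x_ie_i$, so that $x^{(0)}=x$. Then $x^{(j-1)}=x_{j-1}(e_{j-1}+tu)$ with $t=x_j/x_{j-1}$ and $u=x^{(j)}/x_j\in[0,1]^n$. By homogeneity, and because $x_0=1$,
\[
|h_{j-1}(x^{(j-1)})-b_{j-1}x_{j-1}-h_j(x^{(j)})|\le\widehat r_j(x_{j-1},x_j)\qquad(1\le j<n).
\]
Moreover $b_0=0$ and $h_{n-1}(x^{(n-1)})=b_{n-1}x_{n-1}+\widehat\psi(x_{n-1},x_n)$. Summation gives \eqref{eq:taylor1}, and \eqref{eq:taylor2} follows.
\end{proof}

\begin{lemma}\label{lem:major}
Consider any exact calculus on an admissible class containing $\cE^\cG$. If $r$ is negligible and $1\le j\le n$, then $\widehat r(x_{j-1},x_j)$ is bounded above on $\Delta_1\subset\R^n$ by a null function.
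\end{lemma}
\begin{proof}
In the notation of Example~\ref{ex:semi}, let $\rho_0=0$ and $\rho_i=\max_{s\in I_{i-1}}r(s)/s$ for $i\ge1$. Define a profile by $\chi=\rho_i\sigma_0$ on $I_i$. By \eqref{eq:saw} we have $r\le4\osc_{\Lambda_0}\chi$. The quotient $\chi(t)/t$ is at most the maximum of $r(s)/s$ on $[t,4t]\cap(0,1]$. Since $\cG$ is a scale filter, $\chi$ is negligible. It is locally piecewise linear away from $0$, so its extension to $\R$ belongs to $\cE^\cG_1$.

We claim that $\widehat\chi\in\cE_2^\cG$. Near a point $(a,b)$ with $a>0$, it is composed of $\chi$ and smooth maps. Near the other nonzero points it is piecewise linear. At the origin $d_0\widehat\chi=\widehat\chi$, which reduces the iterated derivatives to the preceding cases.

Thus $g(x)=\widehat\chi(x_{j-1},x_j)$ belongs to $\cE_j^\cG$. By Lemma~\ref{lem:null}(i),(ii) and \eqref{eq:hat}, the function $4\osc_{\Lambda_0}g$, formed on $\R^j$, is the required majorant.
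\end{proof}

Maximality of the filter enters only through the following alternative.

\begin{lemma}\label{lem:dich}
Let $\cG$ be a maximal scale filter and $\psi$ a profile. If $\psi(t)/t$ has no limit along $\cG$, then there are $c>0$ and a finite set $\Lambda\subset(0,1]$ such that $\osc_\Lambda\psi(t)\ge ct$ on a member of $\cG$.
\end{lemma}
\begin{proof}
Suppose that $B\subset(0,\infty)$ meets every member of $\cG$, and let $S$ be its complement. If all the sets $G\cap S^{(N)}$ with $G\in\cG$ and $N>1$ were nonempty, they would generate a scale filter containing $\cG$ and $S$. Maximality would give $S\in\cG$, which is false. Hence, for some $N$, the set of $t$ such that $[t/N,Nt]$ meets $B$ belongs to $\cG$. By dilation invariance, so does the set of $t$ such that $[t/N^2,t]$ meets $B$.

Choose $\alpha<\beta$ strictly between the lower and upper limits of $\psi(t)/t$ along $\cG$. Apply the preceding paragraph to $\{t\le1:\psi(t)<\alpha t\}$ and to $\{t\le1:\psi(t)>\beta t\}$, and use \eqref{eq:net} with $2c=\beta-\alpha$.
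\end{proof}

\begin{theorem}\label{thm:max}
\begin{itemize}
\item[\rm(i)] For every scale filter $\cG$, the only exact calculus on $\cE^\cG$ is $D^\cG$.
\item[\rm(ii)] If $\cG$ is maximal, then no admissible class that strictly contains $\cE^\cG$ carries an exact calculus.
\item[\rm(iii)] Every recursive exact calculus is a restriction of $D^\cG$ for some maximal scale filter $\cG$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $D$ be an exact calculus on $\cE^\cG$. By (R0), (R1) and (R3), it suffices to determine $L(f)$ when $f(0)=0$. By \eqref{eq:taylor2} and Lemma~\ref{lem:major}, the function $|f-\sum_jb_jx_j|$ lies below a null function on $\Delta_1$. Lemma~\ref{lem:comp} gives $L(f)=(b_1,\dots,b_n)=D^\cG f(0;I)$.

(ii) Let $D$ be an exact calculus on $\cF\supset\cE^\cG$, and suppose that $F\in\cF\setminus\cE^\cG$. There are a point $z$ and a matrix $M=(m_1,\dots,m_n)$, for some $n\ge1$, such that the first $n-1$ derivatives \eqref{eq:iter} of $F$ at $z$ exist but the limit defining $h_n(m_n)$ does not. Lemma~\ref{lem:taylor} applies to $f(x)=F(z+Mx)-F(z)$, and $\psi(t)/t$ has no limit along $\cG$.

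Take $c$ and $\Lambda$ from Lemma~\ref{lem:dich}. The profile $r(t)=(ct-\osc_\Lambda\psi(t))_+$ vanishes on a member of $\cG$, so it is negligible. The right side of \eqref{eq:taylor1} does not depend on $x_n$. Therefore \eqref{eq:taylor1} and \eqref{eq:hat} give, on $\Delta_1$,
\[
cx_n\le\osc_\Lambda f(x)+\frac4{\min\Lambda}\sum_{j=1}^{n-1}\widehat r_j(x_{j-1},x_j)+\widehat r(x_{n-1},x_n).
\]
By Lemmas~\ref{lem:null}(ii) and~\ref{lem:major}, the right side lies below a null function. This contradicts Lemma~\ref{lem:null}(iv).

(iii) Let $D$ be an exact calculus on $\cF$. For null $R\in\cF_1$ and $0<\delta\le1$ put
\[
S(R,\delta)=\{t\in(0,\delta):|R(t)|<t\}.
\]
These sets are nonempty by Lemma~\ref{lem:null}(iv). They form a filter base, since $|R|+|R'|$ is null when $R$ and $R'$ are. Given $N>1$, let $P$ be a finite net in $[1/N,N]$. The function $\widetilde R(t)=2\sum_{\lambda\in P}|R(\lambda t)|/\lambda$ is null by (R3). If the net is fine enough, \eqref{eq:log} gives $S(\widetilde R,\delta/N)\subset S(R,\delta)^{(N)}$. So the sets generate a scale filter. Let $\cG$ be a maximal scale filter containing it.

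For $f\in\cF_n$ and $\varepsilon>0$, the function $t\mapsto(f(x+tu)-f(x)-tDf(x;u))/\varepsilon$ is null. Hence $d_xf(u)$ exists and equals $Df(x;u)$. If $D$ is recursive, induction on $n$ now shows that the recursion along $\cG$ can be carried out for $f$ and yields $Df(x)$.
\end{proof}

\begin{remark}
There is no largest class with an exact calculus. Write $\sigma_0=f+g$, where $f=\sigma_0$ on the intervals $I_i$ with $\lfloor\sqrt i\rfloor$ even and $f=0$ elsewhere. Each of $f$ and $g$ vanishes on a thick set, so each belongs to some $\cE^\cG$. By \eqref{eq:saw} and Lemma~\ref{lem:null}, no class with an exact calculus contains both.
\end{remark}

The limits found so far depend on all three rules.

\begin{prop}\label{prop:two}
If any one of {\rm(R1)}, {\rm(R2)}, {\rm(R3)} is dropped, the directed subdifferential extends to all locally Lipschitz functions so that the remaining rules of Definition~\ref{def:calc} hold.
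\end{prop}
\begin{proof}
Let $\mathcal U$ be a free ultrafilter on $\N$. In the definition of $d_xf(u)$, replace the limit of the difference quotient $q(t)$ by one of
\[
\text{(a) }\limsup_{t\downarrow0}q(t),\qquad
\text{(b) }\lim_{k\to\mathcal U}\frac1k\int_0^kq(e^{-s})\,ds,\qquad
\text{(c) }\lim_{k\to\mathcal U}q(1/k).
\]
In each case the numbers $a_k=h_k(l_k)$ form a directed set, which equals $\dd f(x)$ where the latter exists. In (b) and (c), the operator $d_x$ is linear, which gives (R1). In (a) and (c), $d_x\max\{f,g\}$ equals $d_xf$, $d_xg$ or $\max\{d_xf,d_xg\}$, according to whether $f(x)>g(x)$, $f(x)<g(x)$ or $f(x)=g(x)$. Iteration gives (R2). In (a) and (b), the function $d_xf$ is positively homogeneous and \eqref{eq:ident} holds with the same proof. Hence \eqref{eq:LD} holds, and (R3) follows from $d_y[f(A\,\cdot+b)]=d_{Ay+b}f\circ A$.
\end{proof}

\section{Exact Calculus for Definable Functions}\label{sec:def}

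\subsection{The Three Cases}

A \emph{structure} $\cS$ on the real field is the collection of sets definable, with parameters, in a first-order expansion of $(\R,<,+,\cdot)$. It is \emph{o-minimal} if every definable subset of $\R$ is a finite union of points and intervals. Its \emph{open core} is the structure generated by its open sets in all dimensions. The locally Lipschitz definable functions $\R^n\to\R$ form an admissible class $\Lip(\cS)$.

Recall that a ladder is a set $\{d_0<d_1<\cdots\}\subset[1,\infty)$ with $d_k\to\infty$. It has \emph{bounded ratios} if $\sup_kd_{k+1}/d_k<\infty$. Definability of a ladder refers to the set, and not to its enumeration. We need the following known results.

\begin{theorem}\label{thm:known}
Let $\cS$ be a structure on the real field.
\begin{itemize}
\item[\rm(a)] {\rm(Miller and Speissegger \cite{MS})} If every definable open subset of $\R$ has finitely many connected components, then the open core of $\cS$ is o-minimal.
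\item[\rm(b)] {\rm(Hieronymi \cite{Hier})} If $A\subset\R$ is closed and discrete, and a definable function $A^n\to\R$ has somewhere dense image, then $\Z$ is definable.
\end{itemize}
\end{theorem}

\begin{lemma}\label{lem:core}
A structure $\cS$ defines no ladder if and only if its open core is o-minimal. In that case all members of $\Lip(\cS)$ are directed subdifferentiable.
\end{lemma}
\begin{proof}
A definable ladder is closed, so it belongs to the open core, which is then not o-minimal. Conversely, if the open core is not o-minimal, some definable open set $U\subset\R$ has infinitely many components. After a semialgebraic homeomorphism we may assume $U\subset(0,1)$. The reciprocals of the lengths of its components form a definable ladder.

Continuous functions have closed graphs, so the members of $\Lip(\cS)$ are definable in the open core. The last assertion thus follows by repeated use of \cite[Lemma~5.1]{BFR14}: in an o-minimal structure, the directional derivative of a locally Lipschitz definable function exists and is Lipschitz and definable.
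\end{proof}

The next lemma is the main step towards existence. Limits along a filter need not be definable, so its proof transfers any oscillation back to the original function.

\begin{lemma}\label{lem:exist}
If $\cS$ defines no ladder with bounded ratios, then $\Lip(\cS)\subset\cE^\cG$ for every maximal scale filter $\cG$.
\end{lemma}
\begin{proof}
Suppose that $f\in\Lip(\cS)\setminus\cE^\cG$. By Lemma~\ref{lem:core}, some ladder $A$ is definable. We shall fill in its gaps.

\emph{Step 1: long runs of oscillation.} There are $x,m_1,\dots,m_k$ such that $h_1,\dots,h_{k-1}$ exist, but $\psi(t)/t$ has no limit along $\cG$, where
\[
\psi(t)=h_{k-1}(m_{k-1}+tm_k)-h_{k-1}(m_{k-1}).
\]
By Lemma~\ref{lem:dich}, there are $c>0$ and $\Lambda$ such that $\osc_\Lambda\psi(t)\ge2ct$ on a thick set. Let $B$ be the closed unit ball about $x$. For $y\in B$ put $\psi_y(t)=f(y+tm_k)-f(y)$, and for $N\ge1$ let
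\[
Z_N=\{(s,y)\in(0,1]\times B:\ \osc_\Lambda\psi_y(t)\ge ct\text{ for all }t\in[s/N,s]\}.
\]
Each $Z_N$ is nonempty. Indeed, choose $\tau\le1$ with $\osc_\Lambda\psi(t)\ge2ct$ on $[\tau/N,\tau]$. If $k=1$, then $(\tau,x)\in Z_N$. If $k\ge2$, Remark~\ref{rem:blow} shows that $\psi$ is a uniform limit on $[0,1]$ of functions $t\mapsto\psi_y(st)/s$ with $(y,s)\to(x,0)$. For a sufficiently close approximation, $(s\tau,y)\in Z_N$.

The part of $Z_N$ with $s\ge s_0$ is compact for each $s_0>0$. So $Z_N$ has a lexicographically largest element $(s(N),y(N))$. It depends definably on $N$, because $\Lambda$ is finite.

\emph{Step 2: marking the oscillations.} Let $\ell$ be a common Lipschitz constant of the profiles $\psi_y$, $y\in B$. Put $q_y(t)=\psi_y(t)/t$, $\lambda_0=\min\Lambda$ and $\Gamma=(c/2)\Z\cap[-\ell,\ell]$. Call $[t,t']\subset(0,1]$ a \emph{crossing} if $q_y(t)$ and $q_y(t')$ are distinct elements of $\Gamma$ and $q_y$ takes no value in $\Gamma$ on $(t,t')$. Let $X_y$ be the set of left endpoints of crossings. Since $\Gamma$ is finite, the family $(X_y)_{y\in B}$ is definable. Distinct crossings have disjoint interiors, and $\log(t'/t)\ge c/(4\ell)$ by \eqref{eq:log}. Hence $X_y\cap[\varepsilon,1]$ is finite for each $\varepsilon>0$.

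If $\osc_\Lambda\psi_y(t)\ge ct$, then $q_y$ takes two distinct values of $\Gamma$ on $[\lambda_0t,t]$. A closest pair of points of this interval with distinct values in $\Gamma$ bounds a crossing. Thus
\begin{equation}\label{eq:mark}
X_{y(N)}\cap[\lambda_0t,t]\ne\emptyset\qquad\text{for all }t\in[s(N)/N,s(N)].
\end{equation}

\emph{Step 3: filling the gaps.} For $r\ge\min A$, let $N_r$ be the least element of $A$ greater than $r$. The set
\[
A'=A\cup\{r\ge\min A:\ s(N_r)/r\in X_{y(N_r)}\}
\]
is definable. It has finitely many points in each gap of $A$, so it is a ladder. Let $r\ge\min A$. If $[r,r/\lambda_0]$ misses $A$, it lies in a single gap, and \eqref{eq:mark} with $N=N_r$ and $t=s(N_r)/r$ shows that it meets $A'$. So $A'$ meets every such interval and has bounded ratios, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cS$ be a structure on the real field.
\begin{itemize}
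\item[\rm(i)] If $\cS$ defines no ladder, then every member of $\Lip(\cS)$ is directed subdifferentiable, and $\dd$ is the only exact calculus on $\Lip(\cS)$.
\item[\rm(ii)] If $\cS$ defines a ladder, but none with bounded ratios, then $\Lip(\cS)$ carries at least continuum many recursive exact calculi that obey the chain rule \eqref{eq:chain} and agree with $\dd$ wherever it is defined.
\item[\rm(iii)] If $\cS$ defines a ladder with bounded ratios, then $\Lip(\cS)$ carries no exact calculus. In fact, some definable strongly semismooth function on $\R^2$ belongs to no admissible class with an exact calculus.
\end{itemize}
Moreover, all members of $\Lip(\cS)$ are directed subdifferentiable if and only if the open core of $\cS$ is o-minimal.
\end{theorem}
\begin{proof}
(i) Existence follows from Lemma~\ref{lem:core} and Proposition~\ref{prop:chain}. Let $D$ be any exact calculus on $\Lip(\cS)$. As in Theorem~\ref{thm:max}(i), it suffices to determine $L(f)$ when $f(0)=0$. Apply Lemma~\ref{lem:taylor} with ordinary limits. The profiles $r_j$ are then definable, and $r_j(t)=o(t)$. So $\widehat r_j(x_{j-1},x_j)$ belongs to $\Lip(\cS)$. It is null on $\R^j$ by Lemma~\ref{lem:null}(iii), and hence on $\R^n$. Now \eqref{eq:taylor2} and Lemma~\ref{lem:comp} give $L(f)=(b_1,\dots,b_n)$.

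(ii) By Lemma~\ref{lem:exist}, every maximal scale filter gives a calculus with the stated properties. We have to distinguish continuum many of them. Let $\{d_k\}$ be a definable ladder and let $p\in(0,1)$ be rational. On each interval $[a,b]=[1/d_{k+1},1/d_k]$ put
\[
f_p(t)=\min\{t-a,\ b-t,\ a^{1-p}b^p\},
\]
and put $f_p=0$ elsewhere. This function is definable and $1$-Lipschitz. The ratios are unbounded, so we can choose such intervals $[a_i,b_i]$ with $\log(b_i/a_i)\ge i^2$. For $0<\theta<1$, the set
\[
T_\theta=\bigcup_{i\ge1}\big[e^{-i}a_i^{1-\theta}b_i^\theta,\ e^{i}a_i^{1-\theta}b_i^\theta\big]
\]
is thick. For $t$ in its $i$th interval we have $a_i/t\to0$ and $b_i/t\to\infty$, uniformly as $i\to\infty$. Likewise $a_i^{1-p}b_i^p/t$ tends to $\infty$ if $\theta<p$, and to $0$ if $\theta>p$. Let $\cG_\theta$ be a maximal scale filter containing $T_\theta$. Then $D^{\cG_\theta}f_p(0;1)$ equals $1$ for $\theta<p$ and $0$ for $\theta>p$. So different values of $\theta$ give different calculi.

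(iii) Let $\{d_k\}$ be a definable ladder with ratios at most $C\ge2$. Form the definable profile $\sigma$ of Proposition~\ref{prop:semi} from $t_k=d_0/d_k$. It vanishes somewhere in each interval $[t/C,t]$ with $0<t\le1$. Suppose first that
\begin{equation}\label{eq:gap}
\liminf_{t\downarrow0}\ \frac1t\max_{[t/2,t]}\sigma>0 .
\end{equation}
Then \eqref{eq:net} verifies the hypothesis of Proposition~\ref{prop:semi}, which supplies the required definable function.

If \eqref{eq:gap} fails, there are $\tau_i\downarrow0$ with $\max_{[\tau_i/2,\tau_i]}\sigma=o(\tau_i)$. For $\theta\in[1/2,1]$, the quotient of the points $t_k$ nearest to $\theta\tau_i$ and to $\tau_i$ tends to $\theta$. So the quotients $d_j/d_k$ are dense in $[1/2,1]$, and $\Z$ is definable by Theorem~\ref{thm:known}(b). Then the ladder $\{2^k\}$ is definable, as the set of positive integers with no odd divisor greater than $1$. Example~\ref{ex:semi} applies.

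For the last assertion, note that in case (ii) the function $f_p$ has no right derivative at $0$. In case (iii), $\dd$ cannot be defined on all of $\Lip(\cS)$, since it would be an exact calculus. Lemma~\ref{lem:core} completes the proof.
\end{proof}

\subsection{Examples of Structures}

Every o-minimal structure falls under case (i). The structure generated by $\{2^k\}$ falls under case (iii). So does the structure generated by the function $\inf_k|x-y/k|$ of \cite[Example~5.1]{BFR14}, because its zero set defines $\N$. It remains to show that case (ii) occurs. We use a fast sequence in the sense of \cite{FM} and give a direct back-and-forth proof of the property we need.

\begin{prop}\label{prop:fast}
The structure generated over the real field by the ladder $E=\{2^{k!}:k\ge1\}$ defines no ladder with bounded ratios.
\end{prop}
\begin{proof}
Let $(R,E^*)$ be a $\mathfrak c^+$-saturated elementary extension of $(\R,<,+,\cdot,E)$, where $\mathfrak c=|\R|$. Call $x\in R$ \emph{large} if it exceeds every real number. Two large elements are in the same \emph{class} if each lies below a finite power of the other. Classes are convex. Distinct large elements of $E^*$ lie in distinct classes, and the other elements of $E^*$ lie in $E$. Each large $x$ satisfies $x^-\le x<x^+$ for consecutive large elements $x^-,x^+$ of $E^*$.

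For a real closed subfield $K\supset\R$, let $K\langle z\rangle$ be the real closure of $K(z)$ in $R$. It meets at most one class that misses $K$. Indeed, suppose that $x$ and $y$ lie in two different such classes. Then the quotient of two monomials $\kappa x^iy^j$ ($\kappa\in K\setminus\{0\}$) with different exponent pairs is infinite or infinitesimal. So $x$ and $y$ are algebraically independent over $K$.

Consider isomorphisms $\iota:K\to K'$ between real closed subfields of $R$ of cardinality $\mathfrak c$ that contain $\R$, with $\iota$ the identity on $\R$. Call $\iota$ \emph{good} if every $e\in E^*$ satisfies one of the following:
\begin{itemize}
\item[(a)] $e\in K$ and $\iota e=e$;
\item[(b)] $e$ is large, its class misses $K\cup K'$, and $x<e\Leftrightarrow\iota x<e$ for all $x\in K$.
\end{itemize}
Good maps preserve membership in $E^*$. Inverses of good maps are good, and so are unions of chains of at most $\mathfrak c$ good maps. We show that a good map extends to any given $z\in R$.

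First let $e\in E^*$ be of type (b). Its cuts over $K$ and $K'$ correspond, so $\iota$ extends to $K\langle e\rangle\to K'\langle e\rangle$ with $\iota e=e$. Each large $x\in K\langle e\rangle$ is in the class of some $y\in K\cup\{e\}$, and $\iota x$ is in the class of $\iota y$. Hence every other element of type (b) remains of type (b), and the extension is good.

Now let $z$ be arbitrary. Adjoin in this way the elements $x^\pm$ for all large $x\in K\langle z\rangle$, and repeat the process countably many times. We may thus assume that $x^\pm\in K$ for all large $x\in K\langle z\rangle$. By saturation, $\iota$ extends to an ordered field embedding of $K\langle z\rangle$ into $R$. For large $x$ in this field, both $x$ and $\iota x$ lie in $[x^-,x^+]$. The class of an element of type (b) misses this interval, so the extension is good. The good maps therefore form a back-and-forth system, and they preserve all formulas with real parameters.

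Suppose that $A$ is a definable ladder with ratios at most $C$, and let $A^*$ be its extension to $R$. Take consecutive large elements $e<e'$ of $E^*$. By saturation, some $z$ satisfies $e^N<z$ and $z^N<e'$ for all $N\in\N$. By elementarity, $[z,Cz]$ contains some $a\in A^*$ and some $b\notin A^*$. All large elements of $\R\langle a\rangle$ and $\R\langle b\rangle$ lie in the class of $z$, which misses $E^*$. So the isomorphism $\R\langle a\rangle\to\R\langle b\rangle$ over $\R$ that sends $a$ to $b$ is good. It does not preserve $A^*$, a contradiction.
\end{proof}

\begin{remark}
In the structures generated by $\{2^k\}$ and by $\{2^{k!}\}$ alike, every definable subset of $\R$ is the union of an open set and finitely many discrete sets \cite{vdD,FM}. This common weakening of o-minimality therefore does not decide whether an exact calculus exists.
\end{remark}

\section{Conclusions}

For locally Lipschitz definable functions, the o-minimality assumption in \cite{BFR14} is optimal up to passing to the open core. If only the calculus rules are prescribed, it can be weakened exactly to the absence of a definable ladder with bounded ratios. A single maximal extension $D^\cG$ serves all such structures at once and obeys the full chain rule. Semismoothness, on the other hand, is not sufficient for any exact calculus.

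The extension has two costs. Its first-order expansion holds along $\cG$, and in general not as $t\downarrow0$. Also, the filter is obtained from Zorn's lemma. It would be of interest to know which structures in case (ii) of Theorem~\ref{thm:main} admit an exact calculus for which $(x,M)\mapsto Df(x;M)$ is always definable.

\end{document}
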